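# LIMITATIONS ON LEARNING WITHOUT NEW TERMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We count the concepts that one algorithm can learn to error $\epsilon$ from $m$ examples, requiring any two counted concepts to have correlation at most $\epsilon$. An unrestricted algorithm can learn $2^{(1-O(\epsilon))m}$ such concepts. We prove that the best kernel machine learns $2^{\tilde\Theta(\epsilon m)}$, where the tilde hides powers of $\log(1/\epsilon)$. The upper bound holds for every kernel and every training rule, under classification error, with no margin assumption. It follows from a packing theorem for halfspaces: for small $\gamma$ and large $d$, the largest number of halfspaces in $d$ dimensions that can have pairwise correlations at most $\gamma$ is $2^{\tilde\Theta(\gamma d)}$. The corresponding exponent for vectors is $\tilde\Theta(\gamma^2d)$, and for general classes of VC dimension $d$ it is $\Theta(d)$. The theorem also yields a rigidity bound for the signs of Hadamard matrices.

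## INTRODUCTION

How many unrelated concepts can one algorithm learn? How many of them are lost if the algorithm must choose its features before it sees the labels?

Dietterich (1989) proposed rating a learning algorithm by the number of concepts it learns from $m$ examples. He found three standard algorithms to be far below a counting bound. He also suggested that, if the bound could be tightened, there would be little to gain from methods that construct "new terms." Almuallim and Dietterich (1992) then showed that the bound can be approached by learning large Hamming balls, whose members are minor variants of one another. The raw count therefore says little about versatility. We count only concepts that are nearly uncorrelated, and we determine what new terms are worth by this measure.

Most limitations known for fixed features concern squared error or large margins, where linear algebra applies. Classification error is harder, because only the sign of the fitted function matters. Kamath, Montasser, and Srebro (2020), building on Alman and Williams (2017), explain that strong bounds for explicit classes would imply new circuit lower bounds. Patel (2026) and Barzilai (2026) construct particular learnable classes that need very many fixed features to represent. Our question calls for a bound on *every* large family of unrelated concepts, including a family designed together with the features.

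This leads to a geometric problem. How many halfspaces in $\mathbb R^d$ can have pairwise correlations at most $\gamma$ under some distribution? Haussler's (1995) packing theorem gives $2^{O(d)}$. No argument from VC dimension alone can do better, since the $2^d$ parities on $d$ bits are orthogonal. The method of Forster (2002) gives $O(d^2)$, but only when $\gamma$ is of order $1/d^2$ or less (Sherstov, 2008). Random halfspaces give a lower bound of $2^{\Omega(\gamma^2d)}$. For fixed small $\gamma$, these results leave the coefficient of $d$ anywhere between order $\gamma^2$ and order $1$. We show that it is $\gamma$, up to logarithmic factors.

We first define the count and compare three kinds of learning method. We then prove the upper bound, and finally construct families that nearly attain it.

## NOTATION

Let $U=\{0,1\}^n$ and $N=2^n$. A *concept* is a function $h:U\to\{-1,+1\}$. The *correlation* $\langle g,h\rangle$ is the expectation of $gh$, under the uniform distribution unless another is specified. A family is *$\gamma$-unrelated* if $|\langle g,h\rangle|\le\gamma$ for any two of its members. We write $\lg$ for $\log_2$.

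An algorithm receives the labels of a uniformly random set of $m$ distinct points. It may toss coins. Following Dietterich, it *FAC-learns* $h$ (frequently approximately correctly) if, with probability at least $1-\delta$, its output differs from $h$ on at most $\epsilon N$ points. Let $F_A(m,\epsilon,\delta;\gamma)$ be the largest size of a $\gamma$-unrelated family all of whose members are FAC-learned by $A$. The case $\gamma=1$ is Dietterich's count.

A *term* is any real function on the domain. A *halfspace* over terms $\phi_1,\dots,\phi_d$ is the sign of a combination $\sum_i w_i\phi_i$ that is nowhere zero. Neither the terms nor the weights are restricted in size.

An algorithm has *type* $(d,b)$ if the following holds. Once the unlabeled sample and the coins are fixed, there are $2^b$ lists of $d$ terms such that, whatever the labels are, the output is a halfspace over one of the lists. Thus $b$ is the number of bits of label information used to choose terms. When $b=0$, the labels affect only the weights.

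## COMPARISON OF METHODS

A *kernel machine* is an algorithm whose output on sample points $x_1,\dots,x_m$ has the form
$$\hat h(x)=\operatorname{sign}\Big(c_0+\sum_{i=1}^m c_iK(x_i,x)\Big).$$
The function $K$ is arbitrary and may depend on the unlabeled sample. The coefficients may be computed from the labeled sample by any rule. Ties are resolved as $+1$, which amounts to increasing $c_0$ slightly. Every kernel machine has type $(m+1,0)$.

By the representer theorem (Schölkopf, Herbrich, and Smola, 2001), this definition includes support vector machines, kernel ridge regression, and kernel logistic regression, even in infinite-dimensional feature spaces. It also includes kernel perceptrons and weighted nearest-neighbor votes. Choosing among $2^b$ kernels by cross-validation gives type $(m+1,b)$.

Table 1 summarizes our results.

**Table 1:** The best value of $\frac1m\lg F_A(m,\epsilon,\delta;\epsilon)$ for small fixed $\epsilon$, fixed $\delta$, large $m$, and $N\ge3m/\epsilon^2$.

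| Method | Bits per example |
|---|---|
| Real-valued fit by $m$ fixed terms, with mean squared error at most $\epsilon$ | $O(\epsilon^2\log(1/\epsilon))$ |
| Kernel machines | between $\Omega(\epsilon/\log^{3/2}(1/\epsilon))$ and $O(\epsilon\log(1/\epsilon))$ |
| All algorithms | between $1-2\epsilon-o(1)$ and $1+o(1)$ |

The last two rows follow from Theorems 3 and 5. The first row is classical. Projecting the concepts onto the span of the terms gives a Gram matrix of rank at most $m$, with diagonal at least $1-\epsilon$ and other entries at most $2\epsilon$ in absolute value. Alon (2009) shows that such a matrix has $2^{O(\epsilon^2m\log(1/\epsilon))}$ rows when $m$ is large. That argument fails for classification, because the sign of a function can be almost orthogonal to the space containing the function.

## AN UPPER BOUND

The proof has two steps. We first show that only $O(d^2)$ halfspaces can have pairwise correlations below $1/(8d)$. We then multiply the values of a halfspace at $k$ independent points. This raises correlations to the $k$th power, while the dimension grows only as the number of monomials of degree $k$.

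The second step is the device that Welch (1974) and Alon (2009) use for vectors. The first step sets the final exponent, and it is important that its threshold is of order $1/d$ rather than $1/d^2$. It uses the following theorem of Forster (2002).

**Theorem 1 (Forster)** *Let $X$ be a finite set of at least $d$ vectors in $\mathbb R^d$, any $d$ of which are linearly independent. There is an invertible matrix $T$ such that the unit vectors $\psi(x)=Tx/\|Tx\|$ satisfy*
$$\frac1{|X|}\sum_{x\in X}\psi(x)\psi(x)^{\mathsf T}=\frac1d I .$$

**Lemma 1** *Let $g_1,\dots,g_M$ be halfspaces over the same $d$ terms. If they are $\gamma$-unrelated under some probability distribution, then*
$$\gamma\ge\frac1{4d}-\frac dM .$$

**Proof:**

The halfspaces divide the domain into finitely many cells, so we may assume that the distribution has finite support. The largest absolute correlation is continuous in the probabilities, so we may assume that they are rational. By repeating points, we may then assume that the distribution is uniform on at least $d$ points. A small perturbation puts the vectors of term values in general position and changes no sign.

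Theorem 1 now supplies unit vectors $\psi(x)$ with $\mathbb E\,\psi\psi^{\mathsf T}=I/d$. Applying $T^{-\mathsf T}$ to the weight vectors and normalizing gives unit vectors $v_j$ such that
$$g_j=\operatorname{sign}f_j,\qquad f_j(x)=v_j\cdot\psi(x).$$
Since $|f_j|\le1$, we have $\mathbb E|f_j|\ge\mathbb Ef_j^2=1/d$.

For each point $x$, define $\kappa_x(y)=d\,\psi(x)\cdot\psi(y)$. Then
$$\langle\kappa_x,\kappa_x\rangle=d,\qquad \mathbb E_x[f_j(x)\kappa_x(y)]=f_j(y).$$
Put $s_j(x)=\langle g_j,\kappa_x\rangle$. The second identity gives
$$\mathbb E[f_js_j]=\mathbb E[f_jg_j]=\mathbb E|f_j| .$$
The points where $|s_j|<1/2$ contribute at most $\frac12\mathbb E|f_j|$ to the left side. Using $|f_j|\le1$ on the other points, we obtain
$$\mathbb E\big[\,|s_j|\,\mathbf 1\{|s_j|\ge1/2\}\big]\ge\tfrac12\mathbb E|f_j|\ge\frac1{2d}.$$

Sum this inequality over $j$. There must be a point $x$ for which the set $J=\{j:|s_j(x)|\ge1/2\}$ satisfies
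$$\Sigma:=\sum_{j\in J}|s_j(x)|\ge\frac M{2d}.$$
By the definition of $J$, we also have $|J|\le2\Sigma$.

Let $G=\sum_{j\in J}\operatorname{sign}(s_j(x))\,g_j$. Then $\langle G,\kappa_x\rangle=\Sigma$ and $\langle G,G\rangle\le|J|+\gamma|J|^2$. The Cauchy–Schwarz inequality yields
$$\Sigma^2\le d\,(2\Sigma+4\gamma\Sigma^2).$$
Hence $\gamma\ge\frac1{4d}-\frac1{2\Sigma}\ge\frac1{4d}-\frac dM$. $\square$

**Theorem 2** *Suppose that $M$ halfspaces over the same $d$ terms are $\gamma$-unrelated under some probability distribution. For every integer $k\ge1$, with $R=\binom{d+k-1}{k}$,*
$$\gamma^k\ge\frac1{4R}-\frac RM. \tag{1}$$
*In particular, if $0<\gamma\le1/100$, then*
$$M\le(1/\gamma)^{100\gamma d+2}.$$

**Proof:**

Write $g_j(x)=\operatorname{sign}(w_j\cdot\phi(x))$. On $k$-tuples of points, define
$$G_j(x_1,\dots,x_k)=\prod_{i=1}^kg_j(x_i)=\operatorname{sign}\prod_{i=1}^k\big(w_j\cdot\phi(x_i)\big).$$
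The last product is a homogeneous polynomial of degree $k$ in $w_j$. It has $R$ coefficients, each a function of $(x_1,\dots,x_k)$ that does not depend on $j$. The $G_j$ are halfspaces over these $R$ terms.

Under the product distribution, $\langle G_i,G_j\rangle=\langle g_i,g_j\rangle^k$. Lemma 1 therefore gives (1).

For the second claim, take $k=\lceil50\gamma d\rceil$. Since $R\le(e(1+d/k))^k$,
$$\gamma^kR\le\big(e(\gamma+1/50)\big)^k\le\frac18 .$$
Inequality (1) now gives $M\le8R^2\le\gamma^{-2k}$, and $2k\le100\gamma d+2$. $\square$

To apply this to a learning algorithm, we look for one unlabeled sample on which it succeeds for many concepts at once.

**Theorem 3** *Let $\rho=\gamma+4\epsilon$, and assume $0<\rho\le1/100$. Every algorithm satisfies $F_A(m,\epsilon,\delta;\gamma)\le2^m/(1-\delta)$. Every algorithm of type $(d,b)$ also satisfies*
$$F_A(m,\epsilon,\delta;\gamma)\le\frac{2^b\,(1/\rho)^{100\rho d+2}}{1-\delta}.$$

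**Proof:**

Suppose $A$ FAC-learns each member of a $\gamma$-unrelated family of size $M$. By averaging, some unlabeled sample and some setting of the coins lead to success on at least $(1-\delta)M$ members. Fix them.

Let $h,h'$ be two of these members, with outputs $\hat h,\hat h'$. The products $hh'$ and $\hat h\hat h'$ differ on at most $2\epsilon N$ points, so $|\langle\hat h,\hat h'\rangle|\le\rho$. In particular, the outputs are distinct.

There are only $2^m$ labelings of the sample, which proves the first bound. By Theorem 2, each of the $2^b$ lists of terms accounts for at most $(1/\rho)^{100\rho d+2}$ of the outputs, which proves the second. $\square$

The constant 100 is generous. When $\epsilon=\gamma=1/1000$ and $m$ is large, inequality (1) with $k=\lceil0.014d\rceil$ limits every kernel machine to $2^{0.22m}$ concepts. Theorem 5 below gives an unrestricted algorithm that learns $\delta\,2^{0.998m}$.

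Solving Theorem 3 for $m$ gives a lower bound on sample size.

**Corollary 1** *Let $0<\epsilon\le1/500$ and $\delta\le1/2$. A kernel machine that FAC-learns every member of an $\epsilon$-unrelated family $H$ must have*
$$m+1\ge\frac1{500\epsilon}\left(\frac{\lg|H|-1}{\lg(1/(5\epsilon))}-2\right).$$

For the $2^n$ parities and $\epsilon\ge2^{-n/3}$, this is $\Omega(n/(\epsilon\log(1/\epsilon)))$, and the same bound holds for the number of fixed terms. Counting sign patterns, as in Kamath, Montasser, and Srebro (2020), gives a bound of order $n$ that does not grow as $\epsilon$ decreases.

Theorem 2 can also be read as a statement about matrices.

**Corollary 2** *Let $H$ be an $N\times N$ Hadamard matrix and $B$ a real matrix of rank at most $r$. If $k\ge1$ and $16\binom{r+k}{k}^2\le N$, then $B_{xy}H_{xy}\le0$ for at least*
$$\frac{kN^2}{64e(r+k)}$$
*entries. For $\lg N\le r\le N^{1/3}$ and large $N$, the number of such entries is*
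$$\Omega\!\left(\frac{N^2}{r}\cdot\frac{\lg N}{\lg(2r/\lg N)}\right).$$

**Proof:**

Let $\eta$ be the fraction of such entries. Add a small constant to every entry of $B$, so that no zeros remain and no nonzero entry changes sign. The rank is now at most $r+1$, so the signs of the rows are halfspaces over $r+1$ terms.

At least $N/2$ rows have at most $2\eta N$ wrong signs. Since the rows of $H$ are orthogonal, these halfspaces are $8\eta$-unrelated. Apply (1) with $R=\binom{r+k}{k}$ and $M\ge N/2\ge8R^2$. It gives $(8\eta)^k\ge1/(8R)$, and hence $\eta\ge k/(64e(r+k))$.

For the last claim, take $k=\max\{1,\lfloor c\lg N/\lg(2r/\lg N)\rfloor\}$. The estimate $R\le(e(1+r/k))^k$ shows that $16R^2\le N$ when $c$ is a small enough absolute constant. $\square$

For comparison, Kashin and Razborov (1998) proved that $\Omega(N^2/r)$ entries of a Hadamard matrix must be changed to reduce its real rank to $r$. Corollary 2 is larger by an unbounded factor when $\lg N\le r=N^{o(1)}$, and it counts only changes that destroy a sign. It is within a factor $O(\lg(2r/\lg N))$ of the classical $\Omega((N^2/r)\log(N/r))$ bound on the ordinary rigidity of other explicit matrices (Shokrollahi, Spielman, and Stemann, 1997).

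## A LOWER BOUND

The analogy with vectors suggests that the exponent $\gamma d$ in Theorem 2 should really be $\gamma^2d$. We now show that it cannot be improved by more than a power of $\log(1/\gamma)$.

We use weights of very different sizes, so that one term decides the sign at each point. This is the familiar way of writing a decision list as a halfspace. Here the point and the concept jointly determine which term decides.

**Lemma 2** *Suppose that each point $x$ has a position $p(x)\in\{0,\dots,t-1\}$ and signs $\tau_0(x),\dots,\tau_{d-1}(x)$. Define the terms $\phi_i(x)=16^{\,i\,p(x)}\tau_i(x)$. For every strictly increasing map $\iota:\{0,\dots,t-1\}\to\{0,\dots,d-1\}$ and all signs $\sigma(0),\dots,\sigma(t-1)$, the function*
$$g(x)=\sigma(p(x))\,\tau_{\iota(p(x))}(x)$$
*is a halfspace over these terms.*

**Proof:**

Let $\theta_i$ be the number of positions $p$ with $\iota(p)<i$, and let $c_i=\sum_{j=1}^i(2\theta_j-1)$. Set $|w_i|=4^{-c_i}$. Give $w_{\iota(p)}$ the sign $\sigma(p)$, and make the other weights positive.

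At a point with position $p$, we have $|w_i\phi_i|=4^{e_i}$, where $e_i=2ip-c_i$. Thus
$$e_i-e_{i-1}=2(p-\theta_i)+1 .$$
If $i\le\iota(p)$, then $\theta_i\le p$ and this difference is at least $1$. If $i>\iota(p)$, then $\theta_i\ge p+1$ and it is at most $-1$.

The magnitudes therefore fall by a factor of at least 4 with each step away from $\iota(p)$. All other summands together have less than $2/3$ of the magnitude of summand $\iota(p)$, so that summand determines the sign. $\square$

For $u\in\{0,1\}^L$ and an integer $a$, write $\chi_a(u)=(-1)^{\sum_\ell a_\ell u_\ell}$, where $a_0,\dots,a_{L-1}$ are the binary digits of $a\bmod2^L$. The functions $\chi_0,\dots,\chi_{2^L-1}$ are orthogonal.

**Corollary 3** *For even $n$, all $2^n$ parities on $n$ features are halfspaces over one list of $2^{n/2+1}-1$ terms.*

**Proof:**

Let $L=n/2$ and $t=2^L$. Write points as pairs $(p,u)$ of $L$-bit strings, reading $p$ also as an integer. In Lemma 2, take $d=2t-1$ and $\tau_i(p,u)=\chi_{i-p}(u)$. For $0\le a,a'<t$, the choices $\iota(p)=p+a$ and $\sigma(p)=\chi_{a'}(p)$ give the parity $\chi_{a'}(p)\chi_a(u)$. $\square$

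This matches Forster's lower bound of $2^{n/2}$ terms within a factor of 2. It also shows that the quadratic count in Lemma 1 has the right order.

To obtain exponentially many concepts, we let the shift $a$ vary with $p$. Its low digits may change often, but its high digits must change rarely, so that $\iota$ can be kept increasing at small cost.

**Theorem 4** *Let $0<\gamma\le1/100$ and $L=\lceil\lg(4/\gamma)\rceil$. If $N\ge d/\gamma$, there are $d$ terms on $U$ and a $\gamma$-unrelated family of at least*
$$\frac12\exp\!\left(\frac{\gamma d}{3L^{3/2}}\right)$$
*halfspaces over them.*

**Proof:**

We may assume that the displayed quantity exceeds 1. Note that $L\ge9$ and $4/\gamma\le2^L<8/\gamma$. Let $t$ be the largest power of two with $(L+1)t\le d$. Then
$$t>\frac d{3L}>\frac{\sqrt L\,\ln2}{\gamma}>\frac2\gamma>2^{L-2},$$
so $2^{L-1}$ divides $t$.

Our points are the pairs $(p,u)$ with $0\le p<t$ and $u\in\{0,1\}^L$. Their number is a power of two, and $t2^L\le d/\gamma\le N$. We identify them with the settings of the first $\lg(t2^L)$ features and ignore the other features.

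*The concepts.* Choose a sign $\sigma(p)$ for each position. Choose a bit $z_{\ell,j}$ for each $0\le\ell<L$ and $0\le j<t/2^\ell$. Define
$$a_z(p)=\sum_{\ell=0}^{L-1}2^\ell z_{\ell,\lfloor p/2^\ell\rfloor},\qquad g_{z,\sigma}(p,u)=\sigma(p)\,\chi_{a_z(p)}(u).$$

*They are halfspaces.* Put $\beta(p)=p+\sum_{\ell<L}2^\ell\lfloor p/2^\ell\rfloor$ and $\tau_i(p,u)=\chi_{i-\beta(p)}(u)$. These do not depend on $z$ or $\sigma$. Let
$$\iota(p)=\beta(p)+a_z(p)=p+\sum_{\ell<L}2^\ell\big(\lfloor p/2^\ell\rfloor+z_{\ell,\lfloor p/2^\ell\rfloor}\big).$$
The sequence $j+z_{\ell,j}$ is nondecreasing in $j$. Each of the $L$ summands is therefore nondecreasing in $p$, and each lies in $[0,t]$. So $\iota$ is strictly increasing, with values between $0$ and $(L+1)t-1\le d-1$. By Lemma 2, all the $g_{z,\sigma}$ are halfspaces over the same $d$ terms.

*Most pairs are unrelated.* Fix $(z,\sigma)$ and choose $(z',\sigma')$ uniformly. By orthogonality,
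$$t\,\langle g_{z,\sigma},g_{z',\sigma'}\rangle=\sum_p\sigma(p)\sigma'(p)\,\mathbf 1\{a_z(p)=a_{z'}(p)\}. \tag{2}$$
Two shifts are equal exactly when all $L$ of their digits agree. Let $\xi_{\ell,j}=\mathbf 1\{z_{\ell,j}=z'_{\ell,j}\}$. These are independent fair bits. Define
$$Z_{0,j}=\xi_{0,j}\,\sigma(j)\sigma'(j),\qquad Z_{\ell,j}=\xi_{\ell,j}\,(Z_{\ell-1,2j}+Z_{\ell-1,2j+1}).$$
The right side of (2) is the sum of the $t/2^{L-1}$ independent symmetric variables $Z_{L-1,j}$.

Set $\lambda=\sqrt{2/L}$ and write $\mathbb E\,e^{\lambda Z_{\ell,j}}=1+q_\ell$. Then
$$q_0=\frac{\cosh\lambda-1}2\le\frac1L,\qquad q_\ell=q_{\ell-1}+\frac{q_{\ell-1}^2}2 .$$
The recurrence gives
$$\frac1{q_\ell}=\frac1{q_{\ell-1}}-\frac1{2+q_{\ell-1}}\ge\frac1{q_{\ell-1}}-\frac12,$$
so $q_{L-1}\le2/L$. By Markov's inequality and symmetry,
$$\Pr\big[\,|\langle g_{z,\sigma},g_{z',\sigma'}\rangle|>\gamma\,\big]\le2\exp\!\left(\frac{4t}{L2^L}-\lambda\gamma t\right)\le2\exp\!\left(-\frac{\gamma t}{\sqrt L}\right).$$
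The last step uses $4/2^L\le\gamma$, $\sqrt L\ge3$, and $\sqrt2-\frac13>1$.

*Selecting the family.* Repeatedly select a remaining pair $(z,\sigma)$. Discard every pair whose concept has absolute correlation above $\gamma$ with the selected concept, including the selected pair itself. Each step discards at most a fraction $2e^{-\gamma t/\sqrt L}$ of all pairs. At least $\frac12e^{\gamma t/\sqrt L}$ concepts are therefore selected, and $t>d/(3L)$. $\square$

It remains to learn these concepts, and to account for the $b$ bits that may be spent on terms.

**Theorem 5** *Let $\gamma$ and $L$ be as in Theorem 4, let $0<\delta<1$, and let $b\ge0$ be an integer. If $N\ge\max\{d/\gamma,\,3m/\gamma^2\}$, some algorithm of type $(d,b)$ satisfies, for every $\epsilon\ge0$,*
$$F_A(m,\epsilon,\delta;\gamma)\ge\min\left\{\delta\,2^{(1-2\gamma)m},\ \ 2^{b-1}\exp\!\left(\frac{\gamma d}{3L^{3/2}}\right)\right\}.$$
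*When $d=m$ and $b=0$, the algorithm can be taken to be a kernel machine.*

**Proof:**

Let $M\le2^m$ be the minimum above, rounded up. Let $\mathcal G$ be the family of Theorem 4, with terms $\phi_i$. Fix $M$ distinct pairs $(j,g)$ with $1\le j\le2^b$ and $g\in\mathcal G$. Choose independent uniformly random concepts $r_1,\dots,r_{2^b}$, and let $H$ consist of the corresponding products $r_jg$. Each $r_jg$ is a halfspace over the terms $r_j\phi_i$.

Two products with the same $j$ have absolute correlation at most $\gamma$. For two with different $j$, Hoeffding's inequality shows that this fails with probability at most $2e^{-\gamma^2N/2}$. The total failure probability is at most $4^me^{-3m/2}<1$. We may therefore fix the $r_j$ so that $H$ is $\gamma$-unrelated.

The algorithm outputs a member of $H$ consistent with the sample, or a fixed member if there is none. A wrong member agrees with the target on at most a fraction $(1+\gamma)/2$ of $U$. The probability that any wrong member is consistent is thus at most
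$$(M-1)\left(\frac{1+\gamma}2\right)^m\le(M-1)\,2^{-(1-2\gamma)m}\le\delta .$$

Finally, suppose $d=m$ and $b=0$. Perturb the vectors of term values into general position without changing any member of $H$. The vectors of any $m$ distinct points then span $\mathbb R^m$, so every weight vector is a combination of them. The algorithm is a kernel machine whose kernel is the inner product of these vectors. $\square$

Taking $d=1$ and $b=m+1$ gives the last row of Table 1. That row can also be attained in polynomial time when $N\ge4(m/\gamma)^2$. One takes $H$ to be a linear code of bias $\gamma$ from Alon, Goldreich, Håstad, and Peralta (1992), and finds the consistent member by Gaussian elimination.

## IMPLICATIONS

For $\gamma=\epsilon$ and fixed $\delta$, Theorems 3 and 5 show that the best algorithm of type $(d,b)$ has
$$\lg F_A=\min\big\{(1-O(\epsilon))m,\ \ b+\tilde\Theta(\epsilon d)\big\},$$
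up to an additive $O(\log(1/\epsilon))$. We draw three conclusions.

First, constructing new terms is worth a great deal. A bit spent on choosing terms can double the number of unrelated concepts learned. A fixed term contributes only $\tilde\Theta(\epsilon)$ bits, even though its weight has unlimited precision. A learner whose output uses $O(m)$ terms can approach the unrestricted count only if nearly all of the information in the labels goes into choosing them.

Second, no choice of kernel removes this limitation. About $\lg|H|$ examples suffice to identify a member of any large $\epsilon$-unrelated family $H$. Every kernel machine needs more by a factor of order $1/(\epsilon\log(1/\epsilon))$, even if its kernel and training rule were designed for $H$.

Third, bounds for squared error do not carry over to classification. Taking the sign raises the best exponent from about $\epsilon^2m$ to about $\epsilon m$. Our construction obtains this gain with very small margins and a special training rule, and we do not claim that standard training finds it.

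Several questions remain open. The exponents in Theorems 2 and 4 differ by a factor of order $\log^{5/2}(1/\gamma)$. The learning bounds match in this sense when $\gamma$ is at least of order $\epsilon$, and kernel machines may be weaker still when $\gamma$ is much smaller. The main task for future work is to decide whether their exponent per example tends to zero with $\gamma$ when $\epsilon$ is held fixed.
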